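\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\N{{\mathbb N}}
\def\pf{\emph{Proof. }}
\def\qed{\hfill$\blacksquare$}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Arbitrarily Slow Convergence of Alternating Projections\\ from a Single Orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bauschke, Deutsch, and Hundal proved that alternating projections onto two closed subspaces of a real or complex Hilbert space converge linearly if the sum of the subspaces is closed, and arbitrarily slowly if it is not. We give a short, self-contained proof. The slow starting point is a positive combination of the iterates of one fixed vector. These iterates have nonnegative inner products with one another, so nothing cancels and there are no error terms to estimate. The construction uses only completeness, the basic properties of orthogonal projections, and the geometric series.
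\end{abstract}

\section{Introduction}

Throughout, $M_1$ and $M_2$ are closed subspaces of a real or complex Hilbert space $H$, and $M:=M_1\cap M_2$. We write $P_1$, $P_2$, $P_M$ for the orthogonal projections onto these three subspaces, $\N:=\{1,2,\dots\}$, and
\[
T:=P_2P_1 .
\]
Since $M\subset M_i$, we have $P_iP_M=P_M=P_MP_i$. In particular, $P_1$ and $P_2$ leave $M^\perp$ invariant.

The \emph{method of alternating projections} forms the iterates $T^nx$ of a starting point $x$. Von Neumann \cite{vN} proved that they tend to $P_Mx$. Aronszajn \cite{aro} bounded the error in terms of the cosine of the Friedrichs angle,
\[
c:=\sup\{|\la a,b\ra| \mid a\in M_1\cap M^\perp,\ b\in M_2\cap M^\perp,\ \|a\|\le1,\ \|b\|\le 1\}.
\]
His bound gives linear convergence when $c<1$, which happens exactly when $M_1+M_2$ is closed (see \cite{deu,bkm}).

In the other direction, Franchetti and Light \cite{fl} exhibited a pair of subspaces for which convergence is arbitrarily slow. Bauschke, Borwein, and Lewis \cite{bbl} asserted that every pair with nonclosed sum behaves in this way. Bauschke, Deutsch, and Hundal found two errors in that argument and supplied a correct proof.

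\begin{thm}\label{main}{\rm\textbf{(dichotomy \cite[Theorem 1.4]{bdh})}}
For every $x\in H$ we have $T^nx\to P_Mx$. The speed is described by one of two mutually exclusive cases.
\begin{enumerate}
\item[{\rm(1)}] If $M_1+M_2$ is closed, then $c<1$ and the convergence is linear with rate $c^2$:
\[
\|T^nx-P_Mx\|\le c^{2n-1}\|x\|\qquad(x\in H,\ n\in\N).
\]
\item[{\rm(2)}] If $M_1+M_2$ is not closed, then whenever $1>\lambda_1\ge\lambda_2\ge\cdots>0$ and $\lambda_n\to0$, some $x_\lambda\in H$ satisfies
\[
\|T^nx_\lambda-P_Mx_\lambda\|\ge\lambda_n\qquad(n\in\N).
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remark.} The substance of the theorem is statement (2), and its proof is the contribution of this note. Convergence and statement (1) are proved by the classical arguments, which we include so that none of the results mentioned above is assumed. Other proofs of (2), and the ideas we have borrowed, are discussed in Section \ref{S:earlier}.

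\section{Inner products of iterates}

Our tool is the observation behind von Neumann's proof of convergence \cite{vN}.

\begin{lem}\label{acute}
For each $z\in M_2$ there are real numbers $r_0\ge r_1\ge\cdots\ge0$ such that
\[
\la T^iz,T^jz\ra=r_{i+j}\qquad(i,j\ge0).
\]
\end{lem}

\pf The operator $T$ maps $M_2$ into itself, and
\[
\la Tu,v\ra=\la P_1u,P_1v\ra=\la u,Tv\ra\qquad(u,v\in M_2).
\]
Hence $\la T^iz,T^jz\ra$ depends only on $i+j$; call it $r_{i+j}$. Then $r_{2m}=\|T^mz\|^2$ and $r_{2m+1}=\|P_1T^mz\|^2$. So $r_0,r_1,r_2,\dots$ are the squared norms of the vectors $z,\,P_1z,\,P_2P_1z,\dots$, each of which is a projection of the one before. \qed

\section{Proof of Theorem \ref{main}}

\textbf{Proof of statement (2).} Pick $y\in\overline{M_1+M_2}$ with $y\notin M_1+M_2$. Replacing $y$ by $y-P_1y$, we may assume that $P_1y=0$. Put
\[
z_m:=T^mP_2y\qquad(m\ge0).
\]
Since $y\in M_1^\perp\subset M^\perp$, every $z_m$ lies in $M_2\cap M^\perp$.

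\medskip
\textbf{Claim 1.} \textsl{For each $N\in\N$ there is an $m\ge0$ with $\|T^Nz_m\|>\frac12\|z_m\|$.}

\medskip
Otherwise $\|z_{m+N}\|\le\frac12\|z_m\|$ for all $m$, so $\sum_m\|z_m\|<\infty$. Then $b:=\sum_{m\ge0}z_m$ belongs to $M_2$, and $b-Tb=z_0=P_2y$. The vector $w:=y-b+P_1b$ satisfies
\[
P_1w=P_1y=0\qquad\text{and}\qquad P_2w=P_2y-b+Tb=0 .
\]
Thus $w$ is orthogonal to $\overline{M_1+M_2}$. It also belongs to that space, so $w=0$. But then $y=b-P_1b\in M_1+M_2$, a contradiction.

\medskip
The strict inequality in Claim 1 forces $z_m\neq0$, so the following definition makes sense.

\begin{defn}\label{slow}
For each $k\in\N$, take $N_k$ with $\lambda_{N_k}\le2^{-k}$, and let $e_k:=z_m/\|z_m\|$, where $m$ is given by Claim 1 for $N=N_k$. Set
\[
x_\lambda:=4\sum_{k=1}^\infty2^{-k}e_k .
\]
\end{defn}

The series converges absolutely, and its terms lie in $M^\perp$. Hence $P_Mx_\lambda=0$, and statement (2) reduces to the next claim.

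\medskip
\textbf{Claim 2.} \textsl{$\|T^nx_\lambda\|\ge\lambda_n$ for each $n\in\N$.}

\medskip
Given $n$, choose $k\in\N$ with $2^{-k}<\lambda_n\le2^{1-k}$. Then $n<N_k$, and since $\|T\|\le1$ we get $\|T^ne_k\|\ge\|T^{N_k}e_k\|>\frac12$. Every $T^ne_i$ is a positive multiple of some $z_m$, so $\la T^ne_i,T^ne_j\ra\ge0$ for all $i,j$ by Lemma \ref{acute}. Keeping only the term $i=j=k$, we obtain
\[
\|T^nx_\lambda\|^2=16\sum_{i,j\ge1}2^{-i-j}\la T^ne_i,T^ne_j\ra
\ge16\cdot4^{-k}\|T^ne_k\|^2\ge4^{1-k}\ge\lambda_n^2 .
\]
This establishes Claim 2, and with it statement (2). \qed

\bigskip
\noindent\textbf{Proof of convergence.} Let $x\in H$ and apply Lemma \ref{acute} to $z:=Tx$. The sequence $(r_k)$ converges, so
\[
\|T^iz-T^jz\|^2=r_{2i}-2r_{i+j}+r_{2j}\to0\qquad(i,j\to\infty).
\]
Therefore $(T^nx)$ has a limit $p\in M_2$, and $Tp=p$. From $\|p\|=\|P_2P_1p\|\le\|P_1p\|$ we get $p\in M_1$. Hence $p=P_Mp=\lim_nP_MT^nx=P_Mx$. \qed

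\bigskip
\noindent\textbf{Proof of statement (1)} (cf.\ \cite{aro,deu}). Write $A:=M_1\cap M^\perp$ and $B:=M_2\cap M^\perp$. If $a\in A$, then $P_2a\in B$ and
\[
\|P_2a\|^2=\la a,P_2a\ra\le c\|a\|\,\|P_2a\|,
\]
so $\|P_2a\|\le c\|a\|$. Symmetrically, $P_1b\in A$ and $\|P_1b\|\le c\|b\|$ for $b\in B$. Now $T^nx-P_Mx=T^n(x-P_Mx)$. The first of the $2n$ projections in $T^n$ sends $x-P_Mx$ to a vector in $A$ of norm at most $\|x\|$, and each later one multiplies the norm by at most $c$. This gives the stated bound.

It remains to see that $c<1$. Because $M_2=M+B$ and $M_1\cap B=\{0\}$, addition is a continuous linear bijection from $M_1\times B$ onto the complete space $M_1+M_2$. By Banach's bounded inverse theorem its inverse is continuous, so there is a $\delta\in(0,1]$ with $\|u+b\|\ge\delta\|b\|$ for all $u\in M_1$ and $b\in B$. For $a\in A$ and $b\in B$ of norm at most one, it follows that
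\[
|\la a,b\ra|^2=|\la a,P_1b\ra|^2\le\|P_1b\|^2=\|b\|^2-\|b-P_1b\|^2\le1-\delta^2 .
\]
Thus $c^2\le1-\delta^2<1$. \qed

\bigskip
\noindent\textbf{Remark.} Any point as in statement (2) has norm at least $\lambda_1$, and it is known that the norm can be taken arbitrarily close to $\lambda_1$ \cite{mul88,bgm}. A change of constants recovers this too. Fix $\theta\in(0,1)$ and put $q:=1-\theta$. Claim 1 holds, with the same proof, when $\frac12$ is replaced by $\theta$. Choose $N_k$ with $\lambda_{N_k}\le\lambda_1q^k$, take normalized iterates $e_k$ with $\|T^{N_k}e_k\|>\theta$, and set
\[
x_\lambda:=\frac{\lambda_1}{\theta}\sum_{k=1}^\infty q^{k-1}e_k .
\]
If $\lambda_1q^k<\lambda_n\le\lambda_1q^{k-1}$, the argument of Claim 2 gives $\|T^nx_\lambda\|\ge\lambda_1q^{k-1}\ge\lambda_n$. Moreover $\|x_\lambda\|\le\lambda_1/\theta^2$, and this bound tends to $\lambda_1$ as $\theta\to1$.

\section{Earlier proofs}\label{S:earlier}

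A proof of statement (2) has to find unit vectors whose iterates stay large for a long time, and then add them without cancellation. The other arguments known to us do this as follows.

\medskip
\textbf{Spectral theory.} The proof in \cite{bdh} starts from the fact that a nonclosed sum forces $c=1$. It then uses the multiplicative form of the spectral theorem to find vectors with disjoint spectral supports. Badea, Grivaux, and M\"uller \cite{bgm} reduce the problem to M\"uller's theorem on orbits of operators with spectral radius one \cite{mul88}, and the construction takes place inside that theorem. They, and independently Deutsch and Hundal \cite[Theorem 6.4]{dh}, extended the dichotomy to finitely many subspaces.

\medskip
\textbf{Weak compactness.} The shortest direct argument we know in print is that of Borodin and Kopeck\'a \cite[Lemma 1 and Theorem 1]{bk}, written for greedy algorithms in real Hilbert spaces. They obtain unit vectors close to all the subspaces by separation, pass to a weakly null subsequence, and perturb it to an orthonormal sequence. They then bound how far the algorithm can move each coordinate of a suitable series. To reach Theorem \ref{main} this way, one also needs to know that $M_1+M_2$ is closed whenever $M_1^\perp+M_2^\perp$ is.

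\medskip
\textbf{Gliding humps.} After proving that $\|T^n-P_M\|=1$ for all $n$, one can adapt a gliding hump argument such as Sokal's \cite{sok}. Each summand is then chosen in the light of the earlier ones, and the effect of the later ones has to be estimated.

\medskip
In our proof, Claim 1 produces the vectors directly from a point of $\overline{M_1+M_2}$ outside $M_1+M_2$, with no appeal to angles, spectra, or compactness. They are chosen independently of one another. Cancellation is excluded by Lemma \ref{acute}, which is already there to prove convergence. That lemma relies on having just two subspaces, so our argument does not replace the more general results of \cite{bgm,bk,dh}.

Assigning one summand to each level of $(\lambda_n)$ is a standard device, used for instance in \cite{bbl,bdh,bk}. Positivity has also been used before to obtain slow orbits. The closest precedents we know are van Neerven's theorem on weak orbits of positive operators on Banach lattices \cite{nee} and M\"uller's work on weak orbits and invariant cones in Hilbert space \cite{mul03}. What we have not seen elsewhere is the use of a single nonsummable orbit of $T$ to supply both the positivity and all the summands, for every sequence $(\lambda_n)$.

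\begin{thebibliography}{99}

\bibitem{aro} N. Aronszajn, Theory of reproducing kernels, \emph{Trans. Amer. Math. Soc.} 68 (1950), 337--404.

\bibitem{bgm} C. Badea, S. Grivaux, and V. M\"uller, The rate of convergence in the method of alternating projections, \emph{St. Petersburg Math. J.} 23 (2012), 413--434.

\bibitem{bbl} H. H. Bauschke, J. M. Borwein, and A. S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, \emph{Contemp. Math.} 204 (1997), 1--38.

\bibitem{bdh} H. H. Bauschke, F. Deutsch, and H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections, \emph{Int. Trans. Oper. Res.} 16 (2009), 413--425; arXiv:0710.2387.

\bibitem{bkm} H. H. Bauschke, A. Khan, and W. M. Moursi, A short proof of Friedrichs angle duality, arXiv:2612.05052 (2026).

\bibitem{bk} P. A. Borodin and E. Kopeck\'a, Alternating projections, remotest projections, and greedy approximation, \emph{J. Approx. Theory} 260 (2020), 105486; arXiv:1911.06176.

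\bibitem{deu} F. Deutsch, The angle between subspaces of a Hilbert space, in \emph{Approximation Theory, Wavelets and Applications} (S. P. Singh, ed.), Kluwer, 1995, 107--130.

\bibitem{dh} F. Deutsch and H. Hundal, Slow convergence of sequences of linear operators II: arbitrarily slow convergence, \emph{J. Approx. Theory} 162 (2010), 1717--1738.

\bibitem{fl} C. Franchetti and W. Light, On the von Neumann alternating algorithm in Hilbert space, \emph{J. Math. Anal. Appl.} 114 (1986), 305--314.

\bibitem{mul88} V. M\"uller, Local spectral radius formula for operators on Banach spaces, \emph{Czechoslovak Math. J.} 38 (1988), 726--729.

\bibitem{mul03} V. M\"uller, Power bounded operators and supercyclic vectors, \emph{Proc. Amer. Math. Soc.} 131 (2003), 3807--3812.

\bibitem{nee} J. M. A. M. van Neerven, On the orbits of an operator with spectral radius one, \emph{Czechoslovak Math. J.} 45 (1995), 495--502.

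\bibitem{vN} J. von Neumann, \emph{Functional Operators, Vol. II: The Geometry of Orthogonal Spaces}, Princeton University Press, 1950.

\bibitem{sok} A. D. Sokal, A really simple elementary proof of the uniform boundedness theorem, \emph{Amer. Math. Monthly} 118 (2011), 450--452.

\end{thebibliography}

\end{document}
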